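\documentclass[a4paper,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ndof}{N_{\mathrm{dof}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Optimal QTT approximation of singularly perturbed problems]
{The optimal rate of quantized tensor approximation for singularly perturbed
reaction diffusion problems with analytic data in one dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

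\begin{document}
\begin{abstract}
We determine the worst case cost of approximating, in quantized tensor train
(QTT) format, the solution of the Dirichlet problem $-\delta^2u''+cu=f$ on an
interval, where $c>0$ and $f$ are analytic and $0<\delta<1$. The approximants are
piecewise linear on uniform grids, and every entry of the QTT cores is counted
as a parameter. As $\lambda\to\infty$, an energy norm error $2^{-\lambda}$ is
reached with at most $(6-2\sqrt3+o(1))\lambda^2/\log_2\lambda$ parameters,
uniformly in $\delta$. The earlier bound, due to Marcati, Rakhuba and Ulander, is
$\cO(\lambda^3)$. An explicit example shows that our bound is optimal, including
its constant. The best error with $N$ parameters is therefore, in the worst case,
$2^{-(b+o(1))\sqrt{N\log_2N}}$ with $b^2=(3+\sqrt3)/24$. We also find the worst
case constant for each relation between $\delta$ and $\lambda$. It is largest for
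$\delta=\lambda^{-1-\sqrt3}$.
\end{abstract}
\maketitle
{\small\tableofcontents}

\section{Introduction}
When the diffusion coefficient $\delta^2$ of a reaction diffusion equation is
small, the solution develops boundary layers whose width is of order $\delta$.
High order finite elements resolve them at an exponential rate, provided the mesh
is fitted to $\delta$ \cite{SS,Melenk}. Tensor compression needs no fitted mesh.
One takes linear elements on a very fine uniform grid and stores the coefficient
vector in the quantized tensor train (QTT) format \cite{Os10,Kh}. The cost is then
measured by the number $\Ndof$ of parameters of that format.

For one-dimensional problems with analytic data, Marcati, Rakhuba and Ulander
\cite[Theorem 1]{MRU} proved that an energy norm error $\eps$ can be attained with
ranks $\cO(|\log\eps|)$ and $\Ndof=\cO(|\log\eps|^3)$, uniformly in $\delta$. This
gives the rate $\exp(-b\Ndof^{1/3})$. Their computations for a constant
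coefficient problem suggested the exponent $1/2$. In this paper we find the
optimal rate for the same equation, finite element spaces, tensor format and norm.

\subsection{Contributions of this paper}
All logarithms below are to base $2$. For an accuracy $0<\eps<1/4$ and
$0<\delta<1$, put
\begin{equation}\label{eq:par}
 \lambda=\log(1/\eps),\qquad \ell=\log\lambda,\qquad a=\frac{\log(1/\delta)}{\ell},
\end{equation}
so that $\delta=\lambda^{-a}$, and let
\begin{equation}\label{eq:Phi}
 \Phi(a)=\begin{cases}2,&0\le a\le1,\\[2pt]
 2-\dfrac2a+\dfrac6{a+2},&1\le a\le\infty.\end{cases}
\end{equation}
This function is continuous on $[0,\infty]$. Its maximum is
$\Phi(1+\sqrt3)=6-2\sqrt3\approx2.54$.

The first contribution is an upper bound, Theorem~\ref{thm:upper}. For analytic
$f$ and analytic positive $c$, the energy norm error $\eps$ is attained with
\begin{equation}\label{eq:intro}
 \text{QTT ranks}\le(1+o(1))\frac{\lambda}{\log\lambda},\qquad
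 \Ndof\le(\Phi(a)+o(1))\frac{\lambda^2}{\log\lambda}
\end{equation}
as $\eps\to0$, uniformly in $\delta\in(0,1)$. The rate of \cite{MRU} thus improves
to $\exp(-b\sqrt{\Ndof\log\Ndof})$.

The second contribution is a matching lower bound, Theorem~\ref{thm:sharp}. In the
worst case over the bounded classes of analytic data of Section~\ref{sec:problem},
both estimates in \eqref{eq:intro} are asymptotic equalities, however $\delta$
depends on $\eps$. This remains so if the error is only measured in $L^2$. The
constant $6-2\sqrt3$ is attained by the single problem
\[
 -\delta^2u''+(1+x)^{-2}u=(1+x)^{-3},\qquad u(0)=u(1)=0,
\]
for $\delta=\lambda^{-1-\sqrt3}$. Hence neither wide nor extremely thin layers
affect the leading term of the worst case cost, whereas layers of intermediate
width do.

These results are asymptotic and concern best approximation, with the binary
digits in their natural order and the cores stored as full arrays. We make no
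claim about the cost of a solver or about formats with sparse cores.

\subsection{Tensor compression of analytic functions and boundary layers}
A common way to bound QTT ranks is to pass through a piecewise polynomial of degree
$\cO(\lambda)$; see Kazeev and Schwab \cite{KS}, and \cite{MRU}. This gives the same
bound on all $\cO(\lambda)$ levels, and in one dimension it leads to the exponent
$1/3$. Ali and Nouy \cite[Main Result 3.5]{AN} obtain that exponent for a fixed
analytic function as well.

Apart from \cite{MRU}, the closest work is that of Lindsey \cite{Lindsey}. His
Proposition~5 shows that, for a function bounded in a fixed complex neighborhood
of the interval, the numerical rank at level $k$ is at most about $\lambda/k$; see
\cite{Bohun} for related asymptotics of singular values. Together with the TT-SVD
theorem of \cite{Os11}, this already yields the upper bound
$(2+o(1))\lambda^2/\log\lambda$ for a fixed analytic function in a discrete $L^2$
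norm, and we do not regard that consequence as new. The estimate is not uniform in
$\delta$, because a boundary layer is exponentially large in $1/\delta$ on any
fixed complex neighborhood. We take from \cite{Lindsey} the use of level dependent
local approximation. Treating a few exceptional intervals separately on each level
is also a known device; compare \cite[Section 6]{Lindsey} and
\cite[Lemma 4.12]{AN}.

The new part is the analysis of the levels that resolve the layers. There, one
space must approximate the smooth part and both layers. We use the kernel of a
power of a third order differential operator, and we prove that no space is
asymptotically smaller in the worst case. The classical tools involved are the
Liouville--Green construction \cite[Chapter 6]{Olver} in its Riccati form (see
\cite{Nikolaev}), Taylor's formula for factored differential operators
\cite{Widder}, and the orthogonality argument for lower bounds on $n$-widths
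\cite{Pinkus}. We prove the versions that we need.

\subsection{Structure of the paper}
Section~\ref{sec:problem} fixes the setting. The upper bound is proved in
Section~\ref{sec:upper}, and the lower bound and the optimal rate in
Section~\ref{sec:lower}. Section~\ref{sec:concl} lists open questions. Two
regularity results are proved in Appendix~\ref{sec:app}.

\section{Statement of the problem and notation}\label{sec:problem}
\subsection{Statement of the problem}
For $0<\delta<1$, let $u=u_\delta$ solve
\begin{equation}\label{eq:bvp}
 -\delta^2u''+cu=f\ \text{ in }I=(0,1),\qquad u(0)=\alpha_0,\quad u(1)=\alpha_1.
\end{equation}
The open complex $\rho$-neighborhood of a real interval $J$ is denoted by $J^\rho$.
Fix $0<\rho\le1/2$, $B\ge8$ and $0<c_{\min}\le1/4$. The class $\cD$ consists of the
real data $(c,f,\alpha_0,\alpha_1)$ for which $c$ and $f$ extend holomorphically
to $I^\rho$ and
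\[
 |c|,|f|\le B\ \text{ in }I^\rho,\qquad c\ge c_{\min}\ \text{ in }I,\qquad
 |\alpha_0|,|\alpha_1|\le B.
\]
Any data with $c>0$ and $f$ analytic on $[0,1]$, as in \cite{MRU}, belong to such a
class. The numerical restrictions on $\rho$, $B$, $c_{\min}$ only ensure that $\cD$
contains the examples of Section~\ref{sec:lower}. Errors are measured in the energy
norm
\[
 \|v\|_\delta^2=\delta^2\|v'\|_{L^2(I)}^2+\|v\|_{L^2(I)}^2 .
\]
For $L\in\N$ put $h=1/(2^L+1)$. Let $V^L$ be the set of continuous functions on
$[0,1]$ that are affine between consecutive nodes $ih$ and take the boundary
values $\alpha_0,\alpha_1$.

\subsection{Notation}
The symbols $\lambda,\ell,a$ always have the meaning \eqref{eq:par}. We write $D$
for differentiation, $t_+=\max\{t,0\}$, and $\|F\|_\Omega=\sup_\Omega|F|$ for a set
$\Omega$. Constants $C$ may change from line to line and depend only on $\cD$.

\section{Low rank QTT approximation}\label{sec:upper}
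After recalling the format and decomposing the solution, we reduce the problem to
local approximation of the function $u+\delta u'$. We then bound the dimensions of
the local spaces and sum over the levels.

\subsection{Quantized tensor trains}
\begin{definition}
A \emph{QTT representation} of $z\in\R^{2^L}$ with ranks $r_0,\dots,r_L$, where
$r_0=r_L=1$, consists of matrices $Z_k(0),Z_k(1)\in\R^{r_{k-1}\times r_k}$ such that
\[
 z_i=Z_1(i_1)\cdots Z_L(i_L)\quad\text{for }i=1+\sum_{k=1}^L2^{L-k}i_k,\quad i_k\in\{0,1\}.
\]
It has $\Ndof=2\sum_{k=1}^Lr_{k-1}r_k$ parameters. The $k$th \emph{unfolding} of
$z$ is the $2^k\times2^{L-k}$ matrix whose rows are the consecutive blocks of
$2^{L-k}$ entries of $z$.
\end{definition}

\begin{lemma}[{\cite[Theorems 2.1 and 2.2]{Os11}}]\label{lem:tt}
A nonzero vector $z\in\R^{2^L}$ has a QTT representation whose ranks are the ranks
of its unfoldings. If, for $1\le k<L$, the $k$th unfolding is within Frobenius
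distance $\eta_k$ of a matrix of rank at most $d_k\in\N$, then there is $\tilde z$
with QTT ranks at most $d_k$ and $\sum_i(z_i-\tilde z_i)^2\le\sum_k\eta_k^2$.
\end{lemma}

In any representation, $r_k$ is at least the rank of the $k$th unfolding. So all
ranks can be minimized at once. For $v\in V^L$, we denote by $r_k(v)$ and
$\Ndof(v)$ the minimal values for the vector $(v(ih))_{i=1}^{2^L}$, and we set
$r_k(v)=0$ for $k>L$. Our aim is to determine
\[
 N(u_\delta,\eps)=\min\{\Ndof(v):L\in\N,\ v\in V^L,\ \|u_\delta-v\|_\delta\le\eps\}
\]
in the worst case, that is, $\cN(\eps,\delta)=\sup_{\cD}N(u_\delta,\eps)$.

\subsection{Decomposition of the solution}
The next two results are of Liouville--Green type and are proved in
Appendix~\ref{sec:app}. For a related decomposition based on asymptotic expansions,
see \cite{Melenk}.

\begin{lemma}\label{lem:S}
Let $\Omega$ be an open rhombus with two opposite vertices on the real axis, at
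which its angles are at most $\pi/2$. Let $q$ be bounded and holomorphic in
$\Omega$, with $|q|\ge\gamma>0$. Suppose that $|\arg q|\le\pi/8$ throughout
$\Omega$, or that $|\arg(-q)|\le\pi/8$ throughout $\Omega$. Then there is a linear
operator $S_q$ on the bounded holomorphic functions in $\Omega$ such that
$(\delta D+q)S_qA=A$ and
\[
 |S_qA|_t\le\frac6\gamma|A|_t\quad\text{for }0\le t\le\frac{\gamma}{6\delta},
 \qquad\text{where }|A|_t=\sup_{z\in\Omega}e^{-t|z|}|A(z)|.
\]
If $q$ and $A$ are real on the real axis, so is $S_qA$.
\end{lemma}

\begin{proposition}\label{prop:dec}
There are $\sigma,\gamma,C>0$, depending only on $\cD$, such that for all data in
$\cD$ and all $0<\delta<1$,
\[
 u=w+\beta_1b_1+\beta_2b_2,\qquad
 b_1(x)=\exp\Big(-\frac1\delta\int_0^xq_1\Big),\quad
 b_2(x)=\exp\Big(-\frac1\delta\int_x^1q_2\Big).
\]
Here $\beta_1,\beta_2\in[-C,C]$. The functions $w,q_1,q_2$ are holomorphic in
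$I^\sigma$, real on the real axis, and satisfy $|w|,|w'|,|q_\nu|\le C$ and
$\Re q_\nu\ge\gamma$ in $I^\sigma$.
\end{proposition}

In particular $|u^{(j)}|\le C+C\delta^{-j}(b_1+b_2)$ on $I$ for $j\le2$, and hence
\begin{equation}\label{eq:reg}
 \|u\|_I+\|u'\|_{L^1(I)}+\delta\|u'\|_I+\delta\|u''\|_{L^1(I)}\le C.
\end{equation}
We will work with the function
\begin{equation}\label{eq:U}
 U=u+\delta u'=(w+\delta w')+\beta_1(1-q_1)b_1+\beta_2(1+q_2)b_2 .
\end{equation}

\subsection{Compression in the energy norm}
Compressing the nodal values and applying an inverse inequality would lose a power
of $\eps$, and with it the sharp constant. We compress the cell averages of $U$
instead.

Let $H_k=2^{L-k}h\in[2^{-k-1},2^{-k}]$. The \emph{blocks of level $k$} are the
functions $U(jH_k+\cdot)$ on $[0,H_k]$, for $0\le j<2^k$. Let $d_k(\eta)\ge1$ be the
least dimension of a nonzero subspace of $C([0,H_k];\R)$ that approximates each of
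them with error at most $\eta$ in the maximum norm.

\begin{lemma}\label{lem:compress}
For all $L\in\N$ and $\eta>0$ there is $v\in V^L$ with $r_k(v)\le d_k(\eta)+4$ for
$1\le k<L$ and $\|u-v\|_\delta^2\le C(h+L\eta^2)$.
\end{lemma}
\begin{proof}
Put $M=2^L$ and $u_i=u(ih)$. Let $\bar u_i$ be the mean of $u$ over the cell
$((i-1)h,ih)$, and let $\mathcal Iu\in V^L$ be the nodal interpolant. On each cell,
$|u-\mathcal Iu|$ and $|u_i-\bar u_i|$ are bounded by the integral of $|u'|$ over the
cell, and $|(u-\mathcal Iu)'|$ by that of $|u''|$. From \eqref{eq:reg} and
$\|F\|_{L^2}^2\le\|F\|_{L^\infty}\|F\|_{L^1}$ we get
\begin{equation}\label{eq:interp}
 \|u-\mathcal Iu\|_\delta^2+h\sum_{i=1}^M(u_i-\bar u_i)^2\le Ch.
\end{equation}

The cell averages of $U$ are $z_i=\bar u_i+\delta(u_i-u_{i-1})/h$, $1\le i\le M$.
Each row of the $k$th unfolding of $z$ lists the cell averages of one block. That
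unfolding is therefore entrywise within $\eta$ of a matrix of rank at most
$d_k(\eta)$. Lemma~\ref{lem:tt} gives $\tilde z$ with ranks at most $d_k(\eta)$ and
$h\sum_i(z_i-\tilde z_i)^2\le L\eta^2$. Define
\[
 \tilde v_0=\alpha_0,\qquad
 \tilde v_i+\delta(\tilde v_i-\tilde v_{i-1})/h=\tilde z_i\quad(1\le i\le M).
\]
A row of the $k$th unfolding of $(\tilde v_i)_{i=1}^M$ is the image of the same row
for $\tilde z$ under a fixed linear map, plus a multiple of the vector
$((\delta/(\delta+h))^i)_i$. So the ranks of $\tilde v$ are at most $d_k(\eta)+1$.

The errors $e_i=u_i-\tilde v_i$ satisfy $e_0=0$ and
\[
 e_i+\delta(e_i-e_{i-1})/h=(z_i-\tilde z_i)+(u_i-\bar u_i).
\]
We square, use $2e_i(e_i-e_{i-1})\ge e_i^2-e_{i-1}^2$, multiply by $h$ and sum:
\[
 h\sum_{i=1}^Me_i^2+\frac{\delta^2}h\sum_{i=1}^M(e_i-e_{i-1})^2+\delta e_M^2\le C(h+L\eta^2).
\]
Let $e$ be the piecewise affine function with nodal values $e_0,\dots,e_M,e_M$. Then
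$\|e\|_\delta^2+(\delta+h)e_M^2\le C(h+L\eta^2)$.

It remains to restore the boundary value at $1$. Put
$\tau=h\lceil\delta/h\rceil\le1$ and $\chi(x)=(1-(1-x)/\tau)_+$. Then $\chi(0)=0$,
$\chi(1)=1$ and $\|\chi\|_\delta^2\le\tau+\delta^2/\tau\le2(\delta+h)$. The function
$v=\mathcal Iu-e+e_M\chi$ lies in $V^L$ and satisfies the error bound. Its interior
nodal values are $\tilde v_i+e_M\chi(ih)$. In any unfolding of $(\chi(ih))_i$, all
rows but at most one are affine in the column index, so the last term adds at most
$3$ to each rank.
\end{proof}

\subsection{Rank bounds for QTT approximation}
Let $g_0,g_1,g_2$ be smooth positive functions on an interval $[0,H]$, and put
$p_\nu=\delta g_\nu'/g_\nu$. Reading the indices of $g,p,X,J$ modulo $3$, define
\begin{gather*}
 X_\nu=\delta D-p_\nu,\qquad
 (J_\nu F)(y)=\frac1\delta\int_0^y\frac{g_\nu(y)}{g_\nu(t)}F(t)\,dt,\\
 Q_j=X_{j-1}\cdots X_1X_0,\qquad \psi_j=J_0J_1\cdots J_{j-1}\big(g_j/g_j(0)\big).
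\end{gather*}
Empty products are the identity. Note that
\begin{equation}\label{eq:conj}
 X_\nu(g_{\nu'}A)=g_{\nu'}\,(\delta D+p_{\nu'}-p_\nu)A .
\end{equation}

\begin{lemma}\label{lem:taylor}
If $|p_\nu|\le K$ on $[0,H]$ for all $\nu$, then for smooth $F$ and $n\in\N$,
\[
 \Big\|F-\sum_{j=0}^{3n-1}(Q_jF)(0)\,\psi_j\Big\|_{[0,H]}
 \le e^{KH/\delta}\Big(\frac H{n\delta}\Big)^{3n}\|Q_{3n}F\|_{[0,H]} .
\]
\end{lemma}
\begin{proof}
Iterating the identity $F=F(0)g_\nu/g_\nu(0)+J_\nu X_\nu F$ shows that the remainder
equals $J_0\cdots J_{3n-1}Q_{3n}F$. The kernel of $J_\nu$ is at most
$\delta^{-1}e^{K(y-t)/\delta}$. So the product of the $J_\nu$ has norm at most
$e^{KH/\delta}(H/\delta)^{3n}/(3n)!$, and $(3n)!\ge n^{3n}$.
\end{proof}

\begin{proposition}\label{prop:local}
There is $C_0\ge1$, depending only on $\cD$, such that the following holds for
$0<\eta\le1/2$, $n\in\N$, $1\le k<L$ and $H=H_k$.
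\begin{enumerate}
\item[(a)] If $(C_0H)^n\le\eta$, then $d_k(\eta)\le n+2+C_0(\delta/H)\log(1/\eta)$.
\item[(b)] If $e^{C_0H/\delta}\big(C_0H^3(1+\frac1{n\delta})^2\big)^n\le\eta$, then
$d_k(\eta)\le3n$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) At distance at least $C\delta\log(1/\eta)$ from both endpoints, the layer terms
in \eqref{eq:U} contribute at most $\eta/2$. By Taylor's theorem and Cauchy's
estimate, $w+\delta w'$ is within $C(H/\sigma)^n\le\eta/2$ of a polynomial of degree
less than $n$ on every block. Take the span of all polynomials of degree less than
$n$ and of the blocks that come closer to an endpoint. There are at most
$2+2C(\delta/H)\log(1/\eta)$ such blocks.

(b) Choose $g_0=1$, $g_1(y)=b_1(y)$ and $g_2(y)=b_2(1-H+y)$. These functions do not
depend on the block, and $|p_\nu|\le C$ in $[0,H]^\sigma$. For $0\le x\le1-H$ and
$y\in[0,H]^\sigma$,
\[
 \frac{b_1(x+y)}{g_1(y)}=\exp\Big(-\frac1\delta\int_0^xq_1(t+y)\,dt\Big),\quad
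 \frac{b_2(x+y)}{g_2(y)}=\exp\Big(-\frac1\delta\int_x^{1-H}q_2(t+y)\,dt\Big).
\]
Both quotients have modulus at most $1$, because $\Re q_\nu>0$. By \eqref{eq:U},
every block thus has the form
\[
 F=g_0A_0+g_1A_1+g_2A_2,\qquad A_\nu\text{ holomorphic},\quad
 \|A_\nu\|_{[0,H]^\sigma}\le C.
\]
By \eqref{eq:conj}, $Q_{3n}(g_\nu A_\nu)/g_\nu$ is obtained from $A_\nu$ by applying
$3n$ operators $\delta D+p_\nu-p_j$. In $n$ of them $j\equiv\nu\pmod3$, and the
operator is just $\delta D$. We use Cauchy's estimate, shrinking the neighborhood
by $\sigma/(6n)$ at each step. These $n$ steps cost a factor $Cn\delta$ each, and the
other $2n$ steps cost $C(1+n\delta)$ each. Since $0<g_\nu\le1$ on $[0,H]$,
\[
 \|Q_{3n}F\|_{[0,H]}\le C^n(n\delta)^n(1+n\delta)^{2n}.
\]
By Lemma~\ref{lem:taylor}, the span of $\psi_0,\dots,\psi_{3n-1}$ approximates every
block as required.
\end{proof}

\subsection{Error estimate for the low rank QTT approximation}
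The rank at level $k\approx s\ell$ will be described by the profile
\begin{equation}\label{eq:theta}
 \theta_a(s)=\begin{cases}0,&0\le s<1,\\ 1/s,&1\le s<a,\\
 \big(s-\tfrac23(a-1)_+\big)^{-1},&\max\{1,a\}\le s<\infty,\end{cases}
\end{equation}
defined for $a\in[0,\infty]$, with $\theta_a(\infty)=0$. We have
$1/s\le\theta_a(s)\le1$ for $s\ge1$, and direct integration gives
\begin{equation}\label{eq:int}
 2\int_0^\infty\theta_a(s)^2\,ds=\Phi(a).
\end{equation}

\begin{theorem}\label{thm:upper}
There are $C,\eps_0>0$ and a function $\omega$ with $\omega(\eps)\to0$ as
$\eps\to0$, all depending only on $\cD$, with the following property. Let
$0<\eps<\eps_0$, $0<\delta<1$ and $L=\lceil3\lambda\rceil$, and let $u_\delta$ solve
\eqref{eq:bvp} with data in $\cD$. Then there is $v\in V^L$ with
$\|u_\delta-v\|_\delta\le\eps$ and
\[
 r_k(v)\le\frac{C\lambda}{\max\{k,\ell\}},\qquad
 \max_kr_k(v)\le(1+\omega(\eps))\frac\lambda\ell,\qquad
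 \Ndof(v)\le(\Phi(a)+\omega(\eps))\frac{\lambda^2}\ell .
\]
\end{theorem}
\begin{proof}
Take $v$ from Lemma~\ref{lem:compress} with $\eta=\eps/\lambda$. Then
$\|u-v\|_\delta^2\le C(\eps^3+\eps^2/\lambda)\le\eps^2$ for small $\eps$. Write
$d_k=d_k(\eta)$ and $r_k=r_k(v)$, and note that $\log(1/\eta)=\lambda+\ell$.

\smallskip\noindent\emph{Step 1: a bound on all levels.}
For $k<\ell/2$ we have $r_k\le2^k\le\sqrt\lambda$. Let $\ell/2\le k<L$ and $H=H_k$. For
small $\eps$ we have $4C_0k^2H\le2^{-k/2}$. Put $n=\lceil C_1\lambda/k\rceil$ with a
large constant $C_1$. If $H\ge k\delta$, Proposition~\ref{prop:local}(a) gives
$d_k\le C\lambda/k$. If $H<k\delta$, then $1+1/(n\delta)\le2k/H$. The quantity in
Proposition~\ref{prop:local}(b) is then at most
\[
 e^{C_0k}(4C_0k^2H)^n\le e^{3C_0\lambda}2^{-C_1\lambda/2}\le\eta,
\]
so $d_k\le3n$. Since $r_k\le d_k+4$ and $r_L=1$, the first bound follows.

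\smallskip\noindent\emph{Step 2: the profile.}
Consider any sequence of data, parameters $\delta$, accuracies $\eps\to0$ and levels
$k$ along which $a\to a_*\in[0,\infty]$ and $k/\ell\to s\in[0,\infty]$. We claim that
\begin{equation}\label{eq:limsup}
 \limsup r_k\ell/\lambda\le\theta_{a_*}(s).
\end{equation}
For $s<1$ this follows from $r_k\le2^k$, and for $s=\infty$ from Step~1. Otherwise
fix $t>\theta_{a_*}(s)$. After passing to a subsequence, one of the following cases
holds throughout.

\emph{Case 1: $H_k\ge\ell^2\delta$.} Put $n=\lceil t\lambda/\ell\rceil$. Then
$(C_0H_k)^n=2^{-(ts+o(1))\lambda}$, which is eventually below $\eta$ since $ts>1$.
Proposition~\ref{prop:local}(a) gives $d_k\le n+\cO(\lambda/\ell^2)$.

\emph{Case 2: $H_k<\ell^2\delta$.} This forces $a_*\le s$. Put
$n=\lceil t\lambda/(3\ell)\rceil$. Then $H_k/\delta=o(\lambda)$ and
$\log(1+1/(n\delta))=((a_*-1)_++o(1))\ell$. The logarithm of the quantity in
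Proposition~\ref{prop:local}(b) is
\[
 o(\lambda)-n\ell\big(3s-2(a_*-1)_++o(1)\big)=-\big(t/\theta_{a_*}(s)+o(1)\big)\lambda .
\]
This is eventually below $\log\eta$, and so $d_k\le3n$.

In both cases $r_k\le(t+o(1))\lambda/\ell$, which proves \eqref{eq:limsup}.

\smallskip\noindent\emph{Step 3: summation.}
Since $[0,\infty]$ is compact and $\Phi$ is continuous on it, it suffices to prove
the remaining two bounds along sequences with $\eps\to0$ and $a\to a_*$. For the
maximal rank, choose a maximizing $k$, pass to a subsequence on which $k/\ell$
converges in $[0,\infty]$, and use \eqref{eq:limsup} and $\theta_{a_*}\le1$. Finally,
\[
 \frac\ell{\lambda^2}\Ndof(v)\le\frac{2\ell}{\lambda^2}\sum_{k\ge0}r_k^2
 =2\int_0^\infty\Big(\frac\ell\lambda\,r_{\lfloor s\ell\rfloor}\Big)^2ds .
\]
By Step~1 the integrand is at most $C/\max\{1,s\}^2$. The reverse Fatou lemma,
\eqref{eq:limsup} and \eqref{eq:int} bound the upper limit by $\Phi(a_*)$.
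\end{proof}

\section{Lower bounds for QTT approximation}\label{sec:lower}
A small rank yields a linear functional that nearly annihilates the translates of
$u$. We show that it nearly annihilates the smooth part and each layer separately,
even after multiplication by any bounded holomorphic function. An expansion by
Lemma~\ref{lem:taylor} then leads to a contradiction.

\subsection{Two model problems}
Let $c(x)=(1+x)^{-2}$. The data
\begin{equation}\label{eq:E1}
 f(x)=(1-2\delta^2)(1+x)^{-3},\qquad\alpha_0=1,\quad\alpha_1=1/2
\end{equation}
give $u(x)=1/(1+x)$ for every $\delta$. The data
\begin{equation}\label{eq:E2}
 f(x)=(1+x)^{-3},\qquad\alpha_0=\alpha_1=0
\end{equation}
do not depend on $\delta$. For small $\delta$ they give
\begin{equation}\label{eq:sol}
 u(x)=\frac{\beta_0}{1+x}+\beta_1(1+x)^{\mu_1}+\beta_2\Big(\frac{1+x}2\Big)^{\mu_2},
\end{equation}
where $\beta_0=1/(1-2\delta^2)$ and $\mu_1<0<\mu_2$ are the roots of
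$\delta^2\mu(\mu-1)=1$. As $\delta\to0$ we have $\delta\mu_1\to-1$ and
$\delta\mu_2\to1$, and the boundary conditions give $\beta_1\to-1$ and
$\beta_2\to-1/2$. Both sets of data belong to $\cD$.

In this section $\Omega$ is the square $\{y\in\mathbb C:|\Re y|+|\Im y|<1/8\}$.

\begin{lemma}\label{lem:powers}
Let $m\in\N$ and $\mu,\tau\in\R$. For $0\le i<m$, let $\xi_i=\xi_0+i\tau\in[1,2]$ and
$G_i(y)=(1+y/\xi_i)^\mu$. Assume one of the following:
\begin{enumerate}
\item[(i)] $\mu=-1$ and $1/8\le m|\tau|\le1/4$;
\item[(ii)] $m\le|\mu|/2$ and $1/2\le|\mu\tau|\le3$.
\end{enumerate}
Then for every holomorphic $A$ with $\|A\|_\Omega\le1$ there are numbers $\omega_i$
such that, with an absolute constant $C$,
\[
 \sum_i|\omega_i|\le C^m,\qquad
 \Big|G_0(y)A(y)-\sum_i\omega_iG_i(y)\Big|\le(Cy)^mG_0(y)\quad(0\le y\le1/16).
\]
\end{lemma}
\begin{proof}
Put $z=y/(1+y/\xi_0)$, $t_i=1/\xi_i-1/\xi_0$ and $\hat t_i=t_i/(m\tau)$. Then
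$|t_i|\le1/2$, $|\hat t_i|\le1$, $|\hat t_i-\hat t_{i'}|\ge|i-i'|/(4m)$, and
\[
 \frac{G_i(y)}{G_0(y)}=(1+t_iz)^\mu=\sum_{j\ge0}c_j\hat t_i^{\,j}z^j,\qquad
 c_j=\binom\mu j(m\tau)^j .
\]
For $j<m$ we have $|c_j|\ge8^{-m}$. In case (i) this is immediate, and in case (ii)
$|c_j|\ge(m|\mu\tau|/2)^j/j!\ge4^{-j}$.

The function $\tilde A(z)=A(z/(1-z/\xi_0))$ is holomorphic and bounded by $1$ on the
disc $|z|\le1/16$. Its Taylor coefficients therefore satisfy $|\tilde A_j|\le16^j$.
Define the $\omega_i$ by the Vandermonde system
\[
 \sum_i\omega_i\hat t_i^{\,j}=\tilde A_j/c_j\qquad(0\le j<m).
\]
The entries of its inverse matrix are the monomial coefficients of the Lagrange
polynomials for the nodes $\hat t_i$. Their absolute values sum to at most
\[
 \sum_{i=0}^{m-1}\frac{(8m)^{m-1}}{i!\,(m-1-i)!}=\frac{(16m)^{m-1}}{(m-1)!}\le C^m .
\]
Hence $\sum_i|\omega_i|\le C^m$. On the disc, $|(1+t_iz)^\mu|\le e^{|\mu t_i|}\le e^{3m}$.
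So $\tilde A(z)-\sum_i\omega_i(1+t_iz)^\mu$ is bounded by $C^m$ there, and it vanishes
to order $m$ at $0$. The Schwarz lemma bounds it by $(C|z|)^m$. Finally,
$0\le z\le y$ for $y\ge0$.
\end{proof}

\subsection{Lower bounds on the ranks}
\begin{proposition}\label{prop:lower}
Consider a sequence of pairs $(\eps,\delta)$ with $\eps\to0$ and
$a\to a_*\in[0,\infty]$. Let $u$ be the solution for \eqref{eq:E2} if $1<a_*<\infty$,
and for \eqref{eq:E1} otherwise. For each pair let $L\in\N$ and $v\in V^L$ be
arbitrary, subject to $\|u-v\|_{L^2(I)}\le\eps$. If $k/\ell\to s\in(1,\infty)$ and
$s\ne a_*$, then
\[
 \liminf r_k(v)\,\ell/\lambda\ge\theta_{a_*}(s).
\]
\end{proposition}
\begin{proof}
All statements are meant for sufficiently late terms of the sequence. We write
$x\lesssim y$ if $x\le2^{o(\lambda)}y$, where the factor does not depend on the
indices $i,j,\nu$ or on the function $A$ below. In particular $\lambda^{\cO(1)}$ and
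$C^{\cO(\lambda/\ell)}$ are $\lesssim1$.

If $1<a_*<\infty$, then $\lambda\delta\to0$. Hence the left layer in \eqref{eq:sol}
and its second derivative are $\cO(\eps)$ on $[1/4,1]$. The same holds for the right
layer on $[0,3/4]$.

\smallskip\noindent\emph{Step 1: an annihilating functional.}
For both model problems $u''\ge1/4$ on $[1/3,2/3]$. This interval contains the
central cell of the grid, on which $v$ is affine. The second difference of $u-v$ with
step $h/3$ is thus at least $h^2/36$ on the middle third of that cell. It follows
that $h^{5/2}\le C\eps$. So $L\ge\lambda/3$, and in particular $k<L$.

Put $r=r_k(v)$, $H=H_k-h\in[2^{-k-2},2^{-k}]$ and $x_j=h+jH_k$ for $0\le j<2^k$. The
function $v(x_j+\cdot)$ on $[0,H]$ is the piecewise affine interpolant of the $j$th
row of the $k$th unfolding. These functions therefore span a space of dimension at
most $r$. Choose a real polynomial $P$ of degree at most $r$ that is orthogonal to
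this space in $L^2(0,H)$ and satisfies $H^{-1}\int_0^HP^2=1$. The functional
$\Lambda F=H^{-1}\int_0^HFP$ satisfies
\begin{equation}\label{eq:Lambda}
 \Lambda P=1,\qquad|\Lambda F|\le\|F\|_{[0,H]},\qquad
 |\Lambda u(x_j+\cdot)|\le\eps H^{-1/2}\lesssim\eps .
\end{equation}
The Legendre polynomial of degree $i$ on $[-1,1]$ has modulus at most $(2|z|+1)^i$ at
$z\in\mathbb C$. Expanding $P$ in Legendre polynomials on $[0,H]$ gives
\begin{equation}\label{eq:growth}
 \sup_{|y|\le2R}|P(y)|\le(CR/H)^r\qquad\text{for all }R\ge H.
\end{equation}

Let $m=\lceil\lambda/k\rceil$, so that $C^m\lesssim1$ and $H^m\le\eps$. For any family
$G_i$ as in Lemma~\ref{lem:powers} with $\|G_0\|_{[0,H]}\le C$, that lemma and
\eqref{eq:Lambda} show that
\begin{equation}\label{eq:impl}
 \max_i|\Lambda G_i|\lesssim\eps\quad\Longrightarrow\quad
 |\Lambda(G_0A)|\lesssim\eps\|A\|_\Omega\ \text{ for all bounded holomorphic }A.
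\end{equation}

\smallskip\noindent\emph{Step 2: the smooth part.}
Since $s>1$, we have $mH_k\to0$. Choose $\xi_0=1+x_j$ with $x_j\in[1/4,1/3]$, and an
integer multiple $\tau$ of $H_k$ with $1/8\le m\tau\le1/4$. Each $\xi_i-1$ is one of
the points $x_j$, and $[\xi_i-1,\xi_i-1+H]\subset[1/4,3/4]$. With $\mu=-1$ we have
\[
 u(\xi_i-1+\cdot)=\beta_0\xi_i^{-1}G_i+\cO(\eps)\quad\text{on }[0,H],
\]
where $\beta_0=1$ in the case \eqref{eq:E1}. By \eqref{eq:Lambda}, the hypothesis of
\eqref{eq:impl} holds. Since $\|1/G_0\|_\Omega\le2$, we obtain
\begin{equation}\label{eq:smooth}
 |\Lambda A|\lesssim\eps\|A\|_\Omega\qquad\text{for all bounded holomorphic }A.
\end{equation}
Taking $A=P$ and $R=1$ in \eqref{eq:growth} gives $1\lesssim\eps(C/H)^r$. This means
$r(k+C)\ge(1-o(1))\lambda$, so $\liminf r\ell/\lambda\ge1/s$. The proposition is now
proved unless $1<a_*<s$, which we assume from here on.

\smallskip\noindent\emph{Step 3: the layers.}
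Now $H_k\le\delta$ and $m\delta\to0$. Let $\tau_0\in[\delta,2\delta]$ be an integer
multiple of $H_k$. We use case (ii) of Lemma~\ref{lem:powers} twice, with
\[
 (\mu,\xi_0,\tau)=(\mu_1,\,1+h,\,\tau_0)\qquad\text{and}\qquad
 (\mu,\xi_0,\tau)=(\mu_2,\,2-H_k,\,-\tau_0).
\]
Since $x_0=h$ and $x_{2^k-1}=1-H_k$, each $\xi_i-1$ is again one of the $x_j$. It lies
within $2m\delta$ of $0$ in the first case, and of $1$ in the second. On $[0,H]$,
\[
 u(\xi_i-1+y)=\frac{\beta_0}{\xi_i+y}+\kappa_iG_i(y)+\cO(\eps),
\]
with $\kappa_i=\beta_1\xi_i^{\mu_1}$ or $\kappa_i=\beta_2(\xi_i/2)^{\mu_2}$,
respectively. In both cases $|\kappa_i|\ge C^{-m}$. We apply $\Lambda$, using
\eqref{eq:Lambda} on the left and \eqref{eq:smooth} for the first term on the right.
This gives $|\Lambda G_i|\lesssim\eps$. Also $G_0\le C$ on $[0,H]$, because $H\le\delta$.
With
\[
 g_0=1,\qquad g_1(y)=\Big(1+\frac y{1+h}\Big)^{\mu_1},\qquad
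 g_2(y)=\Big(1+\frac y{2-H_k}\Big)^{\mu_2},
\]
we conclude from \eqref{eq:impl} and \eqref{eq:smooth} that
\begin{equation}\label{eq:three}
 |\Lambda(g_\nu A)|\lesssim\eps\|A\|_\Omega\qquad(\nu=0,1,2).
\end{equation}

\smallskip\noindent\emph{Step 4: the functions $\psi_j$.}
Suppose that $r\le t\lambda/\ell$ along a subsequence, with $0<t<\theta_{a_*}(s)$. Fix
$t'\in(t,\theta_{a_*}(s))$, and put $n=\lceil t'\lambda/(3\ell)\rceil$ and $R=n\delta$.
Then $H\le R\to0$. We use the notation of Lemma~\ref{lem:taylor} for the functions
$g_\nu$ of Step~3, and claim that
\begin{equation}\label{eq:psi}
 |\Lambda\psi_j|\lesssim\eps R^{-n}\qquad(0\le j<3n).
\end{equation}
Here $p_0=0$, $p_1=\delta\mu_1/(1+h+y)$ and $p_2=\delta\mu_2/(2-H_k+y)$. In $\Omega$,
each of $-p_1$, $p_2$ and $p_2-p_1$ has modulus in $[1/4,C]$ and argument in
$[-\pi/8,\pi/8]$. Lemma~\ref{lem:S} therefore applies to $S=S_{p_{\nu'}-p_\nu}$ for
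$\nu'\ne\nu$, in the weighted norm $|\cdot|_n$, since $n\delta\to0$. The function
$J_\nu F$ is the solution of $X_\nu Y=F$, $Y(0)=0$. By \eqref{eq:conj},
\[
 J_\nu(g_{\nu'}A)=g_{\nu'}\,SA-g_\nu\,(SA)(0)\quad(\nu'\ne\nu),\qquad
 J_\nu(g_\nu A)=g_\nu\,\frac1\delta\int_0^yA .
\]
In the first case both new amplitudes have weighted norm at most $24|A|_n$. We call
the second case \emph{resonant}. There the new amplitude has weighted norm at most
$|A|_n/(n\delta)=|A|_n/R$.

Applying these rules to $\psi_j=J_0\cdots J_{j-1}g_j$ produces at most $2^j$ terms of
the form $g_\nu A$. Follow one of them. After a resonant step with $J_\nu$ it carries
the factor $g_\nu$. The next step, with $J_{\nu-1}$, is not resonant and leaves the
factor $g_\nu$ or $g_{\nu-1}$. So the step with $J_{\nu-2}$ is not resonant either.
Thus at most $\lceil j/3\rceil\le n$ steps are resonant, and each final amplitude
satisfies $\|A\|_\Omega\le e^n|A|_n\le C^nR^{-n}$. Together with \eqref{eq:three},
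this proves \eqref{eq:psi}.

\smallskip\noindent\emph{Step 5: the contradiction.}
We apply Cauchy's estimate on discs whose radii decrease from $2R$ to $R$ in steps of
$R/(3n)$. Each $\delta D$ costs a factor $3$. By \eqref{eq:growth},
\[
 \sup_{|y|\le R}|Q_jP(y)|\le C^n(CR/H)^r\lesssim(R/H)^r\qquad(0\le j\le3n).
\]
Expand $P$ by Lemma~\ref{lem:taylor} and apply $\Lambda$. From \eqref{eq:Lambda},
\eqref{eq:psi} and $H\le\delta$ we get
\begin{equation}\label{eq:final}
 1\lesssim\eps R^{-n}(R/H)^r+(R/H)^{r-3n}.
\end{equation}
Now $\log(1/R)=(a_*-1+o(1))\ell$ and $\log(R/H)=(s-a_*+1+o(1))\ell$. Up to
$o(\lambda)$, the logarithm of the first term in \eqref{eq:final} is at most
\[
 \Big(-1+\tfrac13t'(a_*-1)+t'(s-a_*+1)\Big)\lambda
 =\Big(\frac{t'}{\theta_{a_*}(s)}-1\Big)\lambda,
\]
and that of the second is at most $(t-t')(s-a_*+1)\lambda$. Both are negative
multiples of $\lambda$, which contradicts \eqref{eq:final}.
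\end{proof}

\subsection{The optimal number of parameters}
\begin{theorem}\label{thm:sharp}
As $\eps\to0$, uniformly in $0<\delta<1$,
\[
 \cN(\eps,\delta)=(\Phi(a)+o(1))\frac{\lambda^2}{\log\lambda},
\]
and the least maximal QTT rank needed for the accuracy $\eps$ is
$(1+o(1))\lambda/\log\lambda$ in the worst case over $\cD$. For the fixed data
$c=(1+x)^{-2}$, $f=(1+x)^{-3}$, $\alpha_0=\alpha_1=0$,
\[
 \sup_{0<\delta<1}N(u_\delta,\eps)=(6-2\sqrt3+o(1))\frac{\lambda^2}{\log\lambda}.
\]
All these statements also hold with the $L^2(I)$ norm in place of the energy norm.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bounds in both norms. By compactness, it
suffices to prove the lower bounds along sequences with $\eps\to0$ and
$a\to a_*\in[0,\infty]$. Let $u$ and $v$ be as in Proposition~\ref{prop:lower}. That
proposition, Fatou's lemma and \eqref{eq:int} give
\[
 \liminf\frac\ell{\lambda^2}\Ndof(v)
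 \ge\liminf\,2\int_1^\infty\frac{\ell^2}{\lambda^2}\,
 r_{\lfloor s\ell\rfloor}(v)\,r_{\lfloor s\ell\rfloor+1}(v)\,ds\ge\Phi(a_*).
\]
Letting $s\downarrow1$ in the proposition gives the lower bound on the maximal rank.
For the fixed data, take $\delta=\lambda^{-1-\sqrt3}$. Then $a_*=1+\sqrt3$, and the
proposition concerns exactly these data.
\end{proof}

\begin{corollary}
Let
\[
 E(N)=\sup_{0<\delta<1}\ \sup_{\cD}\ \inf\{\|u_\delta-v\|_\delta:L\in\N,\ v\in V^L,\ \Ndof(v)\le N\}.
\]
Then, as $N\to\infty$,
\[
 E(N)=2^{-(b+o(1))\sqrt{N\log N}},\qquad b=\Big(\frac{3+\sqrt3}{24}\Big)^{1/2}\approx0.444 .
\]
\end{corollary}
\begin{proof}
Fix $t>0$ and put $\lambda=t\sqrt{N\log N}$, so that
$\lambda^2/\log\lambda=(2t^2+o(1))N$. Since $2(6-2\sqrt3)=b^{-2}$,
Theorem~\ref{thm:sharp} gives
$\sup_\delta\cN(2^{-\lambda},\delta)=(t^2/b^2+o(1))N$. For large $N$ it follows that
$E(N)\le2^{-\lambda}$ if $t<b$, and $E(N)\ge2^{-\lambda}$ if $t>b$.
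\end{proof}

\begin{remark}
Suppose that $\log(1/\delta)=o(\lambda)$. Replacing $\eps$ by $\eps\delta$ then leaves
the leading terms in Theorem~\ref{thm:upper} unchanged, and it gives
$\|u-v\|_{H^1(I)}\le\eps$. In this range the formula for $\cN(\eps,\delta)$ therefore
holds for every norm on $H_0^1(I)$ that lies between the $L^2$ and $H^1$ norms. This
includes the maximum norm and the balanced norm
$(\delta\|v'\|_{L^2}^2+\|v\|_{L^2}^2)^{1/2}$.
\end{remark}

\section{Conclusions and future work}\label{sec:concl}
For problem \eqref{eq:bvp} with data in $\cD$, the worst case number of QTT
parameters is $(\Phi(a)+o(1))\lambda^2/\log\lambda$. The profile \eqref{eq:theta}
explains the dependence on $\delta$. The smooth part needs rank about $\lambda/k$ on
the levels $k>\log\lambda$. When $a>1$, the layers raise this to about
$\lambda/(k-\frac23(a-1)\log\lambda)$ on the levels $k>\log(1/\delta)$.

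We have not quantified the $o(1)$ terms. Since $\ell=\log\log(1/\eps)$ grows slowly,
the constants need not be visible at practical accuracies. It would be of interest
to know whether a preconditioned solver, such as that of \cite{MRU}, can attain these
ranks, and what the optimal rate is in two and three dimensions.

\appendix
\section{Construction of the decomposition}\label{sec:app}
\begin{proof}[Proof of Lemma~\ref{lem:S}]
Let $z_*$ be the left real vertex of $\Omega$ if $|\arg q|\le\pi/8$, and the right one
otherwise. Integrating along segments, set
\[
 (S_qA)(z)=\frac1\delta\int_{z_*}^z\exp\Big(-\frac1\delta\int_\zeta^zq\Big)A(\zeta)\,d\zeta .
\]
Since $\Omega$ is convex and $q,A$ are bounded, this function is holomorphic and
solves the equation. It is real on the real axis if $q$ and $A$ are. Along the
segment, $|\arg(q\,d\zeta)|\le3\pi/8$. Hence
$\Re\int_\zeta^zq\ge\gamma\cos(3\pi/8)|z-\zeta|\ge\gamma|z-\zeta|/3$. Using
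$|A(\zeta)|\le|A|_te^{t|z|}e^{t|z-\zeta|}$, we obtain
\[
 |S_qA|_t\le\frac{|A|_t}\delta\int_0^\infty e^{-\gamma x/(3\delta)+tx}\,dx\le\frac6\gamma|A|_t .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dec}]
Let $\Omega$ be the rhombus with vertices $-\rho'$, $1+\rho'$ and $1/2\pm i\rho'$. We
choose $\rho'$ so small, depending only on $\cD$, that $\Omega\subset I^{\rho/2}$ and
that $\kappa=\sqrt c$ is holomorphic in $\Omega$ with
\[
 |\arg\kappa|\le\pi/16,\qquad|\kappa|\ge\sqrt{c_{\min}}/2,\qquad|\kappa|+|\kappa'|\le C.
\]
Fix $\sigma>0$ with $I^{2\sigma}\subset\Omega$.

The function $q=\kappa+\delta\phi$ solves $q^2\pm\delta q'=c$ if and only if
\[
 (\delta D\pm2\kappa)\phi=-\kappa'\mp\delta\phi^2 .
\]
By Lemma~\ref{lem:S} with $t=0$, there is $\delta_0>0$ such that for $\delta\le\delta_0$
the map $\phi\mapsto S_{\pm2\kappa}(-\kappa'\mp\delta\phi^2)$ is a contraction of a ball
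$\|\phi\|_\Omega\le C$ of holomorphic functions that are real on the real axis. We
obtain $q_1,q_2=\kappa+\cO(\delta)$ with
\[
 q_1^2-\delta q_1'=c,\qquad q_2^2+\delta q_2'=c .
\]
After decreasing $\delta_0$, we have $|\arg q_\nu|\le\pi/8$ and $\Re q_\nu\ge\gamma$ for
a constant $\gamma\in(0,1]$, and $e^{-\gamma/\delta_0}\le1/2$. The two Riccati equations
say that $b_1$ and $b_2$ solve $\delta^2b''=cb$. The second also gives the
factorization
\[
 -\delta^2D^2+c=-(\delta D+q_2)(\delta D-q_2).
\]
Hence $w=-S_{-q_2}S_{q_2}f$ solves the differential equation, and $\|w\|_\Omega\le C$.
Cauchy's estimate bounds $w'$ in $I^\sigma$. Since $b_1(0)=b_2(1)=1$ and
$0<b_1(1),b_2(0)\le1/2$, the boundary conditions determine $\beta_1,\beta_2$ with
$|\beta_\nu|\le C$.

For $\delta>\delta_0$, take $w=u$, $\beta_1=\beta_2=0$ and $q_1=q_2=1$. The maximum
principle bounds $u$ on $I$. The equation then bounds $u''$, and hence $u'$. As a
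solution of a linear equation with holomorphic coefficients, $u$ extends to the convex
set $I^\rho$. Gronwall's inequality along segments starting in $[0,1]$ bounds $u$ and
$u'$ there by a constant depending only on $\cD$.
\end{proof}

\end{document}
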